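# On Isospectral Learning Problems for KRR: What Eigen-alignments Can and Cannot Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the eigenvalues of the kernel matrix, together with the alignments of the labels with its eigenvectors, determine the generalization error of kernel ridge regression (KRR). They do not. We construct two random noiseless problems for which these data have exactly the same law at every sample size. Over an arbitrarily long range of sample sizes, KRR learns almost all of the target in one and almost none of it in the other. Hence no estimator based on eigen-alignments is consistent without distributional assumptions. Inconsistency persists for every positive ridge, even with a unit-diagonal kernel and binary labels. We also measure how much information remains at ridge $z$. The spectral data at one sample size leave a factor of exactly $(1+1/z)^2$ undetermined. The data at all sample sizes leave a factor of at most $1+1/(4z(1+z))$, and the excess over one is sharp up to logarithms. Both guarantees are achieved by reconstruction errors alone.

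## 1 Introduction

This paper studies how much the eigen-alignments of a training set reveal about generalization. Liu, Fokoue, Lange and Krutz (2026) argue that the reconstruction error of KRR is a poor guide to its test error. They propose using eigenvalues, eigengaps and alignments instead, with no assumption on the data distribution, and they give an estimator built from these quantities. The Kernel Alignment Risk Estimator (KARE) of Jacot et al. (2020), with which they compare, uses the same inputs.

That comparison raises a prior question: **is the generalization error determined by these inputs at all?** If two problems produce the same eigenvalues and alignments but generalize differently, then no choice of formula can succeed on both.

We construct such problems, and arrange that they agree at every sample size and in the population limit. We then determine how far apart their errors can be for a given ridge. In the worst case, the complete eigen-alignment data turn out to be essentially no more informative than reconstruction errors.

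### 1.1 Problem Setup

A *problem* is a positive semidefinite kernel with $k(x,x)\le 1$, together with a law for $(x,y)$. From $n$ independent samples we form the kernel matrix $K_n=\sum_i d_iu_iu_i^\top$ and the label vector $y$. KRR with ridge $z\ge0$ returns

$$\hat f_n=\sum_{t=1}^n\alpha_t\,k(\cdot,x_t),\qquad \alpha=(K_n+zI)^{-1}y,$$

with the pseudoinverse when $z=0$. The reconstruction error $\mathcal E_{re}(n)$ is the mean squared error on the training set. The generalization error $\mathcal E_{ge}$ is the mean squared error on a fresh point, given the problem and the training set. For a noiseless target $f$, we write $\|f\|^2$ for the error of the zero predictor.

The *spectral data* of a training set are

$$d_1\ge\dots\ge d_n\qquad\text{and}\qquad\sum_i(u_i^\top y)^2\,\delta_{d_i}.$$

A *spectral estimator* is any function of these data, possibly randomized. If it needs individual alignments inside a repeated eigenvalue, it may use a uniformly random basis of that eigenspace.

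A *prior* is a random problem with $\mathbb Ey^2<\infty$. The problem is drawn once, and all training and test points are then drawn from it. Two priors are *isospectral at size $n$* if their spectral data at that size have the same law.

| Notation | Meaning |
|---|---|
| $e_n$ | Mean of $\mathcal E_{ge}$ over the prior and $n$ training points |
| $e(\tau)$ | Poisson average $e^{-\tau}\sum_{n\ge0}e_n\tau^n/n!$ |
| $L_n$ | $y^\top(K_n+zI)^{-1}y$ |
| $S_n$ | $\sum_{t\le n}x_tx_t^\top$ |
| $\Sigma$ | $\mathbb E[xx^\top]$, given the problem |
| $[\cdot]^\pm$ | A quantity under the prior $\Pi^\pm$ |

## 2 Main Results

### 2.1 Summary of Results and Contributions

Theorem 1 gives two priors that are isospectral at every size and satisfy, with high probability,

$$\mathcal E^+_{ge}\le\varepsilon\|f\|^2,\qquad\mathcal E^-_{ge}\ge(1-\varepsilon)\|f\|^2$$

for ridgeless regression. Theorem 2 shows that a nonzero gap survives for every $z>0$ when $k(x,x)=1$ and $y=\pm1$.

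To quantify the gap for $z>0$, let $R_1(z)$ be the supremum of $e_n^+/e_n^-$ over all $n$ and all pairs of priors isospectral at size $n+1$. The shift by one is the usual leave-one-out convention. Let $R_\infty(z)$ be the same supremum over pairs isospectral at every size. Theorem 3 states that

$$R_1(z)=\Big(1+\frac1z\Big)^2,\qquad
\frac{c}{z(1+z)\log^2(e+1/z)}\le R_\infty(z)-1\le\frac1{4z(1+z)}.$$

#### 2.1.1 Comparison to Previous Work

1. Earlier negative results that we know of concern a particular estimator, or formulas in the population spectrum. Theorems 1 and 2 cover every function of the empirical eigenvalues and alignments.
2. The spectral data agree exactly in law. Individual eigengaps, extreme eigenvalues and fluctuations are therefore covered as well as limiting spectral measures.
3. The inputs are i.i.d. and bounded, the labels are noiseless, and the target lies in the RKHS. The failure cannot be attributed to dependence, noise or misspecification.

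### 2.2 Eigen-characterization of Linear Problems

All our examples use $k(x,x')=x^\top x'$ on the unit ball and $y=\beta^\top x$, with $\beta$ deterministic. The nonzero eigenvalues of $K_n$ are those of $S_n$, and

$$y^\top g(K_n)y=\beta^\top S_n\,g(S_n)\beta$$

for every function $g$. So the spectral data are determined by $S_n$. Moreover,

$$\mathcal E_{ge}=r(S_n)^\top\Sigma\,r(S_n),\qquad r(S)=z(S+zI)^{-1}\beta. \tag{1}$$

For $z=0$, $r(S)$ is the projection of $\beta$ onto the null space of $S$.

Call two such priors *twins* if they share $\beta$ and $S_n$ has the same law under both for every $n$. Twins are isospectral at every size and have the same $e_0$. Since $S_n/n\to\Sigma$, their population eigenvalues and alignments also have the same law.

The first lemma turns a difference of expected errors into a difference that holds with high probability. Given a prior $\Pi$ on $\mathbb R^D$, define $\Pi_p$ on $(\mathbb R^D)^p$ as follows. Draw $p$ independent problems from $\Pi$. To generate an input, pick $j\le p$ uniformly, sample from problem $j$, and place the result in block $j$, with zeros elsewhere. The target vector is $(\beta,\dots,\beta)$.

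**Lemma 1 (Independent blocks).** *If $\Pi^\pm$ are twins, so are $\Pi_p^\pm$. If $p\to\infty$ and $n/p\to\tau\ge0$, then $\mathcal E_{ge}$ under $\Pi_p$ converges in probability to the value $e(\tau)$ of $\Pi$. In particular, $\|f\|^2\to e_0$.*

*Proof.* Condition on the numbers $n_1,\dots,n_p$ of samples in the blocks. The matrix $S_n$ is block diagonal. Its blocks are independent, and block $j$ has the law of $S_{n_j}$ under $\Pi$. This proves the first claim.

By (1), $\mathcal E_{ge}$ is an average of $p$ conditionally independent variables in $[0,|\beta|^2]$, with means $e_{n_j}$. It therefore differs from $p^{-1}\sum_je_{n_j}$ by $o(1)$ in probability. Moving one sample to another block changes the latter average by at most $2|\beta|^2/p$. By the Efron–Stein inequality, its variance is $O(n/p^2)$. Its mean tends to $e(\tau)$, because $n_1$ converges in law to a Poisson variable of mean $\tau$. The last claim is the case $n=0$. ∎

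The second lemma builds one-dimensional twins from a polynomial identity. Every polynomial with $\Phi(1)=0$ can be written uniquely as

$$\Phi(q)=\sum_{l\ge1}a_l(1-q^l).$$

We call the $a_l$ its *rates*. Then $\Phi(0)=\sum_la_l$, and we put $\lambda(\Phi)=\sum_lla_l=-\Phi'(1)$.

Let $\Phi_1,\dots,\Phi_b$ be such polynomials. Let $\Phi_0$ be the polynomial whose $l$th rate is the sum of the negative parts $\max(-a_l,0)$ of their $l$th rates. For $\xi\in[0,1]^b$, the polynomial

$$\Phi_\xi=\Phi_0+\sum_{i=1}^b\xi_i\Phi_i$$

has nonnegative rates. Write $\lambda_\xi=\lambda(\Phi_\xi)$. Fix $\tau\ge\max_\xi\Phi_\xi(0)$, and fix $\eta>0$ such that all degrees are at most $1/\eta$. *Problem $\xi$* is

$$y=x=\sqrt{\eta W},\qquad\mathbb E\,q^W=1-\Phi_\xi(q)/\tau,$$

where $W$ is a nonnegative integer.

Given numbers $c_{ij}$ for $i<j$ with $\sum|c_{ij}|=1$, define priors $\Pi^\pm$ by drawing $\xi$ in three steps.

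1. Pick a pair $(i,j)$ with probability $|c_{ij}|$.
2. Let $\xi_i$ be a fair bit. Set $\xi_j=\xi_i$ if $\pm c_{ij}>0$, and $\xi_j=1-\xi_i$ otherwise.
3. Draw the remaining coordinates independently and uniformly from $[0,1]$.

**Lemma 2 (Twins from a quadratic identity).** *If $\sum_{i<j}c_{ij}\Phi_i\Phi_j\equiv0$, then $\Pi^\pm$ are twins.*

*Proof.* For smooth $F$, applying the fundamental theorem of calculus in coordinates $i$ and $j$ gives

$$\mathbb E^+F(\xi)-\mathbb E^-F(\xi)=\frac12\int_{[0,1]^b}\sum_{i<j}c_{ij}\,\partial_i\partial_jF\,d\xi. \tag{2}$$

Given $\xi$, the generating function of $S_n/\eta$ is $F(\xi)=(1-\Phi_\xi(q)/\tau)^n$. For this $F$, the integrand in (2) is a multiple of $\sum c_{ij}\Phi_i(q)\Phi_j(q)$, which is zero. ∎

With a Poisson number of samples of mean $\theta\tau$, the sum of the $W$'s has generating function $e^{-\theta\Phi_\xi}$. By (1), for $z=0$,

$$\frac{e(\theta\tau)}{e_0}=\frac{\mathbb E\big[\lambda_\xi\,e^{-\theta\Phi_\xi(0)}\big]}{\mathbb E\lambda_\xi}. \tag{3}$$

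For $z>0$, the identity $(1+a)^{-2}=\int_0^\infty se^{-s}e^{-as}\,ds$ gives

$$e(\tau)=\frac\eta\tau\,\mathbb EF(\xi),\qquad F(\xi)=\lambda_\xi\int_0^\infty se^{-s}\exp\big(-\Phi_\xi(e^{-\eta s/z})\big)\,ds. \tag{4}$$

### 2.3 Reconstruction Error

We first record what reconstruction errors do determine. For $z>0$,

$$L_n=\sum_i\frac{(u_i^\top y)^2}{d_i+z}=n\int_z^\infty\mathcal E_{re}(n;s)\,\frac{ds}{s^2},$$

where $\mathcal E_{re}(n;s)$ is the reconstruction error at ridge $s$. The statistic

$$T_n=(1+2z)(L_{n+1}-L_n)-\frac{1+z}{z}\,\mathcal E_{re}(n+1)$$

is therefore a linear combination of reconstruction errors at two sample sizes.

**Proposition 1.** *For every prior and every $z>0$,*

$$\mathbb E\,\mathcal E_{re}(n+1)\le e_n\le\Big(1+\frac1z\Big)^2\,\mathbb E\,\mathcal E_{re}(n+1), \tag{5}$$

$$e_n\le\mathbb E\,T_n\le\Big(1+\frac1{4z(1+z)}\Big)e_n. \tag{6}$$

*Proof.* Let $w$ be the Schur complement of $K_n+zI$ in $K_{n+1}+zI$. Then $z\le w\le1+z$. Let $a$ be the last coordinate of $(K_{n+1}+zI)^{-1}y$. Block inversion gives

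$$y_{n+1}-\hat f_n(x_{n+1})=aw,\qquad L_{n+1}-L_n=a^2w.$$

The vector of training residuals is $z\alpha$. By exchangeability,

$$\mathbb E\,\mathcal E_{re}(n+1)=z^2\,\mathbb Ea^2,\qquad e_n=\mathbb E\,a^2w^2.$$

This proves (5). It also shows that $\mathbb ET_n=\mathbb E\,a^2\big[(1+2z)w-z(1+z)\big]$. Finally,

$$w^2\le(1+2z)w-z(1+z)\le\frac{(1+2z)^2}{4z(1+z)}\,w^2.$$

The left inequality is $(w-z)(1+z-w)\ge0$, and the right one is a completed square. This proves (6). ∎

**Remark 1.** Inequality (5) is a standard consequence of the leave-one-out formula. The increment of $L_n$ is the identity of Zhdanov and Kalnishkan (2013), and the last step is the usual proof of the Kantorovich inequality. What is new is that spectral data cannot do substantially better (Theorem 3).

### 2.4 Generalization Error of Isospectral Problems

#### 2.4.1 Almost perfect learning versus almost none

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\tau>0$ and twins $\Pi_p^\pm$ on the unit ball of $\mathbb R^p$, with labels in $[0,1]$, such that the following holds with probability tending to one as $p\to\infty$. For all $n$ with $\tau p\le n\le\tau p/\varepsilon$:*

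- *under $\Pi_p^+$, ridgeless KRR has $\mathcal E_{ge}\le\varepsilon\|f\|^2$;*
- *under $\Pi_p^-$, KRR has $\mathcal E_{ge}\ge(1-\varepsilon)\|f\|^2$ for every $z\ge0$.*

*Proof.* Choose $\delta\in(0,1)$ so small that

$$e^{-1/\delta}+\delta<\varepsilon,\qquad\frac{e^{-3\delta/\varepsilon}}{1+\delta}>1-\varepsilon.$$

For a large integer $m$, let $H(q)=m^{-2}(q+q^2+\dots+q^{m^2})$, and set

$$\Phi_1=\delta^{-1}(1-q),\quad\Phi_2=\delta^4(1-H^m),\quad\Phi_3=\delta(1-H),\quad\Phi_4=\delta(1-q)\sum_{j=0}^{m-1}H^j.$$

Summing the geometric series gives $\Phi_1\Phi_2=\delta\,\Phi_3\Phi_4$. All degrees are at most $m^3$. Lemma 2 therefore gives twins $\Pi^\pm$, with

$$\eta=m^{-3},\qquad c_{12}=\frac1{1+\delta},\qquad c_{34}=-\frac\delta{1+\delta}.$$

Only $\Phi_4$ can have negative rates, and they come from the terms with $j\ge1$. The coefficients of $(1-q)H$ have $\ell^1$ norm $2/m^2$, and those of $H$ have $\ell^1$ norm one. Hence

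$$\Phi_0(0)\le2\delta/m,\qquad\lambda(\Phi_0)\le2\delta m^2.$$

The values of $\lambda$ on $\Phi_1,\dots,\Phi_4$ are, respectively,

$$\delta^{-1},\qquad\tfrac12\delta^4m(m^2+1),\qquad\tfrac12\delta(m^2+1),\qquad\delta m.$$

As $m\to\infty$ with $\delta$ fixed, it follows that, uniformly in $\xi$,

$$\frac{\lambda_\xi}{\lambda(\Phi_2)}\to\xi_2,\qquad\Phi_\xi(0)\to\frac{\xi_1}\delta+\delta^4\xi_2+\delta(\xi_3+\xi_4).$$

Both priors have $\mathbb E\xi_2=1/2$. So the ratio (3) tends to

$$2\,\mathbb E^\pm\Big[\xi_2\exp\Big(-\theta\big(\xi_1/\delta+\delta^4\xi_2+\delta\xi_3+\delta\xi_4\big)\Big)\Big]. \tag{7}$$

The pair $(1,2)$ is picked with probability $1/(1+\delta)$. On this event $\xi_2$ is a fair bit, and $\xi_2=1$ forces $\xi_1=1$ under $\Pi^+$ and $\xi_1=0$ under $\Pi^-$. The other pair contributes between $0$ and $\delta$ to (7). Thus (7) is at most $e^{-\theta/\delta}+\delta$ under $\Pi^+$, and at least $e^{-3\theta\delta}/(1+\delta)$ under $\Pi^-$.

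We may therefore fix $m$ so large that, for $z=0$,

$$e^+(\tau)<\varepsilon e_0,\qquad e^-(\tau/\varepsilon)>(1-\varepsilon)e_0.$$

Lemma 1 gives the two claims at $z=0$, for $n=\lceil\tau p\rceil$ and $n=\lfloor\tau p/\varepsilon\rfloor$ respectively. Here $S_n$ and $\Sigma$ are diagonal. By (1), $\mathcal E_{ge}$ is nonincreasing as samples are added and nondecreasing in $z$. This extends both claims to the stated ranges. ∎

**Remark 2.** Almost all of $\|f\|^2$ comes from rare large inputs, which are governed by $\Phi_2$. Frequent tiny inputs, governed by $\Phi_1$, suffice to learn a coordinate. Under $\Pi^+$ the two kinds occur in the same coordinates, and under $\Pi^-$ they occur in different ones. The polynomials $\Phi_3$ and $\Phi_4$ cancel exactly the small trace that this difference leaves in the spectrum.

**Corollary 1 (No consistent spectral estimator).** *Fix $\varepsilon>0$. For all large $n$ and every spectral estimator $\widehat{\mathcal E}$, there is a fixed noiseless problem on which ridgeless KRR satisfies*

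$$\Pr\Big(|\widehat{\mathcal E}-\mathcal E_{ge}|\ge\big(\tfrac12-\varepsilon\big)\|f\|^2\Big)\ge\tfrac12-\varepsilon.$$

*Proof.* We may assume $\varepsilon<1/2$. Apply Theorem 1 with $\varepsilon/2$ and $p=\lfloor n/\tau\rfloor$. Under both priors, $\|f\|^2\to e_0>0$ in probability. The event $\{\widehat{\mathcal E}\ge e_0/2\}$ has the same probability under both. If that probability is at least $1/2$, the claimed inequality holds under $\Pi_p^+$ for large $n$. Otherwise it holds under $\Pi_p^-$. Some fixed problem does at least as badly as the average. ∎

There is also an approximate version that follows a single growing training set through all sample sizes.

**Proposition 2.** *The two training sequences of Theorem 1 can be coupled so that, in probability as $p\to\infty$,*

$$\sup_{n\ge1}\ \frac1{n+p}\sum_{i=1}^n\big|d_i(K_n^+)-d_i(K_n^-)\big|\to0.$$

*Proof.* Let samples arrive in each block according to an independent Poisson process of rate one. Use the same arrival times for both priors. Let $Z_j^\pm(t)$ be the sum of squared inputs in block $j$ up to time $t$, divided by $1+t$. For each sign these processes are i.i.d. over $j$. For each fixed $t$, the variables $Z_1^+(t)$ and $Z_1^-(t)$ have the same law.

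The expected oscillation of $Z_1^\pm$ on $[t,t']$ is at most $2(t'-t)$. Also, $Z_1^\pm(t)$ converges almost surely as $t\to\infty$. Its supremum is integrable, since it is dominated by a Poisson process divided by $1+t$. For any $\gamma>0$, we can therefore split $[0,\infty)$ into finitely many intervals, each with expected oscillation at most $\gamma$.

Apply the law of large numbers to these oscillations and to the values at the left endpoints. With probability tending to one, the empirical laws of $(Z_j^+(t))_j$ and $(Z_j^-(t))_j$ are within $3\gamma$ in Wasserstein-1 distance for all $t$. Sorting gives an optimal matching on the line, so the sum in the statement is at most $3\gamma p(1+t)$. The same argument applied to the arrival counts gives $p(1+t)\le2(n+p)$ for all $t$, with probability tending to one. ∎

In these problems the alignment measure is $\sum_id_i\delta_{d_i}$, so it is determined by the eigenvalues. By Fubini's theorem, one can also fix two deterministic problems for each $p$ for which both Proposition 2 and the error bounds of Theorem 1 hold.

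#### 2.4.2 Unit diagonal and binary labels

The inputs in Theorem 1 have very different lengths. The next result shows that normalization does not restore consistency.

**Theorem 2.** *For every $z>0$ there are $\tau>0$, constants $E^+\ne E^-$, and twins $\Pi_p^\pm$ on the unit sphere of $\mathbb R^{3p}$ with labels $\pm1$, such that $\mathcal E_{ge}\to E^\pm$ in probability under $\Pi_p^\pm$ when $p\to\infty$ and $n/p\to\tau$.*

*Proof.* Take seven distinct rational points $(a_t,b_t)$ on the unit circle, and put

$$\phi_t=(1,a_t,b_t)/\sqrt2,\qquad M_t=\phi_t\phi_t^\top,\qquad\beta=(\sqrt2,0,0).$$

For a probability vector $\pi\in\mathbb R^7$, problem $\pi$ draws $t$ from $\pi$ and sets $x=\pm\phi_t$ with a fair sign. Then $|x|=1$ and $y=\pm1$. Only one conic passes through five points of a circle, so the $M_t$ span the five-dimensional space

$$\mathcal M=\{S=S^\top:\ S_{11}=S_{22}+S_{33}\}.$$

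*Step 1: a polynomial identity.* For symmetric $\Theta$, let $q_t(\Theta)=e^{\operatorname{Tr}\Theta M_t}$. The $M_t$ are rational, so they generate a lattice of rank five. The $q_t$ are thus Laurent monomials in five variables, and the six differences $q_t-q_7$ are algebraically dependent. Replacing $\Theta$ by $\Theta+sI$ multiplies every $q_t$ by $e^s$, so the dependence can be taken homogeneous.

Let $Q$ be a nonzero homogeneous polynomial on $\mathbb R^7$, of least degree, that depends only on coordinate differences and satisfies $Q(q(\Theta))\equiv0$. We claim that

$$N=\sum_tM_t\,\partial_tQ$$

does not vanish identically on the points $q(\Theta)$.

Suppose that it does. The entries of $N$ are homogeneous of lower degree and depend only on differences, so minimality gives $N\equiv0$. Then $\nabla Q$ takes values in the two-dimensional space $\{c:\sum_tc_tM_t=0\}$. Hence $Q$ is a form in two linear functions, and it splits into linear factors over $\mathbb C$. By analyticity, one factor vanishes on all $q(\Theta)$. This contradicts the linear independence of distinct exponentials.

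We may therefore write

$$N(q(\Theta))=\sum_AC_A\,e^{\operatorname{Tr}\Theta A}.$$

Here $A$ ranges over a finite nonempty set of distinct sums of the $M_t$, and each $C_A$ is symmetric and nonzero.

*Step 2: $Q(\partial)$ does not annihilate the learning curve.* For $\nu\in\mathbb Z_{\ge0}^7$, let $S_\nu=\sum_t\nu_tM_t$. For a function $g$, define the formal series

$$G[g]=\sum_\nu g(S_\nu)\,\pi^\nu/\nu!.$$

By (1), the expected error $e_n(\pi)$ is a homogeneous polynomial of degree $n+1$, and

$$\sum_n\frac{e_n(\pi)}{n!}=\sum_t\pi_t\,G[g_t],\qquad g_t(S)=r(S)^\top M_t\,r(S).$$

Differentiating $G[g]$ in $\pi_t$ shifts the argument of $g$ by $M_t$. Since $Q(q(\Theta))\equiv0$, it follows that $Q(\partial)G[g]=0$ for every $g$. The Leibniz rule then gives

$$Q(\partial)\sum_n\frac{e_n}{n!}=\sum_t(\partial_tQ)(\partial)\,G[g_t]=G[h],\qquad h(S)=\sum_Ar(S+A)^\top C_A\,r(S+A).$$

Suppose that $G[h]=0$. The rational function $h$ then vanishes at every $S_\nu$, and so it vanishes wherever it is defined on $\mathcal M$.

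Choose a generic unit vector $v$, so that $\beta^\top v$, $\phi_1^\top v$ and all $v^\top C_Av$ are nonzero, and the numbers $v^\top Av$ are distinct. The symmetric matrices annihilating $v$ form a three-dimensional space, which meets $\mathcal M$ in dimension at least two. Every two-dimensional space of symmetric $2\times2$ matrices contains an invertible one. So some $B\in\mathcal M$ has null space exactly $\mathbb Rv$.

For $s>0$, block inversion gives

$$\lim_{\Lambda\to\infty}(sM_1+\Lambda B+A+zI)^{-1}=\frac{vv^\top}{s(\phi_1^\top v)^2+v^\top Av+z}.$$

Taking this limit in $h(sM_1+\Lambda B)=0$ yields

$$\sum_A\frac{v^\top C_Av}{\big(s(\phi_1^\top v)^2+v^\top Av+z\big)^2}=0\qquad\text{for all }s>0.$$

The poles are distinct and the numerators are nonzero, so this is impossible. Hence $Q(\partial)e_{n_0}\not\equiv0$ for some $n_0$.

*Step 3: the priors.* Since $Q$ depends only on differences, $Q(\partial)$ differentiates only along the probability simplex. By homogeneity, $Q(\partial)e_{n_0}$ is not identically zero there. Choose a smooth $\varphi$, compactly supported in the open simplex, with

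$$\int\varphi\,Q(\partial)e_{n_0}\ne0,\qquad|Q(\partial)\varphi|\le1.$$

Let $\Pi^\pm$ have densities $1\pm Q(\partial)\varphi$ with respect to the uniform law on the simplex.

Given $\pi$, the Laplace transform of $S_n$ is $(\sum_t\pi_tq_t(\Theta))^n$, and $Q(\partial)$ annihilates it. Integration by parts shows that $\Pi^\pm$ are twins and that $e_{n_0}^+\ne e_{n_0}^-$. The entire function $e^+(\tau)-e^-(\tau)$ is therefore nonzero at some $\tau>0$. Apply Lemma 1 with $E^\pm=e^\pm(\tau)$. ∎

### 2.5 Relation between Reconstruction and Generalization

We now show that Proposition 1 is essentially the best distribution-free guarantee that spectral data allow.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $z>0$,*

$$R_1(z)=\Big(1+\frac1z\Big)^2,\qquad
\frac{c}{z(1+z)\log^2(e+1/z)}\le R_\infty(z)-1\le\frac1{4z(1+z)}.$$

*Proof.* The upper bounds follow from (5) and (6). We give three constructions for the lower bounds. The constants $c$ and $C$ are absolute and may change from line to line.

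**One sample size.** Let $y=x$. Under $\Pi^+$, let $x$ be Bernoulli with mean $\gamma$. Under $\Pi^-$, draw $J\sim\operatorname{Bin}(n+1,\gamma)$ once, and let $x$ be the constant $\sqrt{J/(n+1)}$. In both cases $S_{n+1}\sim\operatorname{Bin}(n+1,\gamma)$. As $\gamma\to0$ with $n$ fixed, (1) gives

$$e_n^+=\gamma+O(\gamma^2),\qquad e_n^-=\gamma\Big(\frac z{z+n/(n+1)}\Big)^2+O(\gamma^2).$$

Letting $\gamma\to0$ and then $n\to\infty$ gives $R_1(z)\ge(1+1/z)^2$.

For the other two constructions, note that twins satisfy $e_n^\pm\le R_\infty(z)\,e_n^\mp$ for every $n$. The same holds for Poisson averages. It therefore suffices to compare the means of the function $F$ in (4).

**All sample sizes, $z$ bounded below.** Take $\eta=1/3$, $c_{12}=-c_{34}=1/2$, and

$$\Phi_1=z(1-q),\qquad\Phi_2=z(1-q)^3,\qquad\Phi_3=\Phi_4=z(1-q)^2. \tag{8}$$

Lemma 2 applies. Here $\Phi_0=5z(1-q^2)$ and $\lambda_\xi=z(10+\xi_1)$, so $F\le11z$. With $q=e^{-s/(3z)}$, we also have $\Phi_\xi(q)\le\lambda_\xi s/(3z)\le4s$. Direct differentiation gives

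$$\sum_{i<j}c_{ij}\,\partial_i\partial_j\big(\lambda_\xi e^{-\Phi_\xi}\big)=-\tfrac12z^2(1-q)^3e^{-\Phi_\xi}.$$

By (2),

$$\mathbb E^-F-\mathbb E^+F\ge\frac{z^2}4\int_0^\infty se^{-5s}\big(1-e^{-s/(3z)}\big)^3ds\ge\frac{cz^2}{(1+z)^3}.$$

Thus $R_\infty(z)-1\ge cz/(1+z)^3$. This proves the claim for $z\ge z_0$, for any fixed $z_0>0$.

**All sample sizes, small $z$.** Take $\eta=z$, so that $q=e^{-s}$ in (4). For a large integer $m$, put $\rho=1-1/m$ and

$$\Psi_1=1-q,\qquad\Psi_2=\frac{1-q}{1-\rho q},\qquad\Psi_3=\frac{1-q}{2-\rho q}.$$

These power series have nonnegative rates, and their coefficients have $\ell^1$ norm at most two. Their values of $\lambda$ are $1$, $m$ and $1/(2-\rho)\le1$. Since $1/\Psi_3=1/\Psi_1+1/\Psi_2$,

$$\Psi_1\Psi_3+\Psi_2\Psi_3-\Psi_1\Psi_2=0.$$

To obtain polynomials, let $M=\lceil8m\log m\rceil$ and

$$g(q)=\big(1-(\rho q)^M\big)\big(1-(\rho q/2)^M\big),\qquad\Phi_i=m^2g\,\Psi_i.$$

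The $\Phi_i$ have degree at most $2M+1$ and satisfy the same identity. Choose the largest $m$ with $z(2M+1)\le1$, so that $m\asymp1/(z\log(1/z))$. Lemma 2 applies with $c_{13}=c_{23}=-c_{12}=1/3$.

We first remove the effect of $g$. Let $\tilde\Phi_\xi=m^2\sum_i\xi_i\Psi_i$, and define $\tilde\lambda_\xi$ and $\tilde F$ from it as in (4). The coefficients of $g-1$ have $\ell^1$ norm at most $3\rho^M\le3m^{-8}$. Hence $\Phi_0(0)=O(m^{-6})$, and

$$\sup_{0\le q\le1}|\Phi_\xi-\tilde\Phi_\xi|=O(m^{-6}).$$

Since $\tilde\lambda_\xi\le3m^3$, we also have

$$|\lambda_\xi-\tilde\lambda_\xi|\le|g(1)-1|\,\tilde\lambda_\xi+(2M+1)\Phi_0(0)=O(m^{-4}).$$

It follows that $|F-\tilde F|=O(m^{-3})$, uniformly in $\xi$.

Under $\Pi^+$, with probability $1/6$ the point $\xi$ is uniform on the edge $\xi_1=\xi_3=0$. On that edge,

$$\tilde F\ge\tilde\lambda_\xi e^{-\tilde\Phi_\xi(0)}=m^3\xi_2e^{-m^2\xi_2}.$$

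Integrating over $\xi_2$ gives $\mathbb E^+\tilde F\ge c/m$.

Under $\Pi^-$, either some coordinate of $\xi$ equals one, or $\xi$ is uniform on the edge $\xi_1=\xi_2=0$. Put $\ell=m^2(\xi_1+m\xi_2+\xi_3)$, so that $\tilde\lambda_\xi\le\ell\le3m^3$. From $1-e^{-s}\ge\frac12\min(s,1)$ and $1-\rho q\le1-q+1/m$, we get

$$\Psi_1,\Psi_3\ge\tfrac14\min(s,1),\qquad\Psi_2\ge\tfrac14\min(ms,1).$$

If some $\xi_i=1$, then $\ell\ge m^2$. In this case $\tilde\Phi_\xi\ge\ell s/4$ for $s\le1/m$, and $\tilde\Phi_\xi\ge m/4$ for $s\ge1/m$. Therefore

$$\tilde F\le16/\ell+\ell e^{-m/4}\le Cm^{-2}.$$

On the remaining edge, $\ell=m^2\xi_3$ and $\tilde\Phi_\xi\ge\frac\ell4\min(s,1)$. Therefore

$$\tilde F\le\ell\min\big(1,\ 16\ell^{-2}+e^{-\ell/4}\big)\le\frac C{1+\ell}.$$

Integrating over $\xi_3$ gives $\mathbb E^-\tilde F\le Cm^{-2}\log m$.

Combining these estimates,

$$R_\infty(z)\ge\frac{cm}{\log m}\ge\frac c{z\log^2(1/z)}.$$

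The right side exceeds two once $z$ is below an absolute constant $z_0$, which completes the proof. ∎

**Remark 3.** Consider any finite sum of spectral estimators, each applied to a subsample of any prescribed size. Suppose its mean lies in $[e_n,Re_n]$ on every fixed problem. Averaging over the twins above shows that $R-1$ obeys the lower bound for $R_\infty(z)-1$ in Theorem 3. So $T_n$, which uses only reconstruction errors, has optimal worst-case relative bias in this class. The optimality is up to a constant for $z\ge1$, and up to $\log^2(1/z)$ for small $z$.

## 3 Related Work

Cristianini et al. (2001) introduced kernel-target alignment. Golub, Heath and Wahba (1979) presented generalized cross-validation (GCV) as a rotation-invariant version of leave-one-out validation, and KARE has the same form. The spectral data are exactly what is preserved by the rotations $(K_n,y)\mapsto(UK_nU^\top,Uy)$. Our results thus show that no rotation-invariant version of leave-one-out validation is consistent in general.

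GCV is known to be consistent under random matrix or concentration assumptions (Patil et al., 2021; Hastie et al., 2022; Wei et al., 2022; Misiakiewicz and Saeed, 2024). Andrews (1991) showed that it can lose its optimality under heteroskedastic noise. Luo, Li and Sur (2024) showed that it can fail for right-rotationally invariant designs, and proposed a correction. These negative results concern GCV itself and leave open whether another function of the same data could work.

Bordelon et al. (2020) and Simon et al. (2023) predict learning curves from population eigenvalues and alignments. The closest precedent for our question is Sollich and Halees (2002), who showed that the population spectrum alone cannot determine Gaussian process learning curves. Tomasini et al. (2022), Barzilai and Shamir (2023) and Cheng et al. (2024) document failures of Gaussian predictions at weak ridge. The empirical spectrum can reveal such departures from Gaussian behavior. Our examples match the empirical spectrum as well.

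The constructions use several older ideas. Comparing two priors is Le Cam's method. Feller (1943) observed that mixing and clustering can produce the same count distribution, which is the idea behind our example at one sample size. Applying $Q(\partial)$ to a compactly supported function is the standard way to obtain measures with equal projections along an algebraic cone; see Cuesta-Albertos, Fraiman and Ransford (2007). Our contribution is to find identities that preserve all spectral data while separating the errors of KRR, and to bound the separation from both sides.

## 4 A Worked Example

In place of numerical experiments, we give a pair of twins that can be checked by hand. Take (8) without the common factor $z$, and let $\tau=9$. Write $\sigma=\xi_3+\xi_4$. Then $y=x=\sqrt{W/3}$, with the following probabilities.

| $W$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $9\Pr(W)$ | $4-\xi_1-\xi_2-\sigma$ | $\xi_1+3\xi_2+2\sigma$ | $5-3\xi_2-\sigma$ | $\xi_2$ |

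Under $\Pi^\pm$, each $\xi_i$ has mean $1/2$ and variance $1/6$. The only nonzero covariances are

$$\operatorname{Cov}(\xi_1,\xi_2)=\pm\tfrac18,\qquad\operatorname{Cov}(\xi_3,\xi_4)=\mp\tfrac18.$$

They cancel in the law of $S_2$. For example, in $81\Pr(W_1+W_2=2\mid\xi)$, both $\xi_1\xi_2$ and $\xi_3\xi_4$ have coefficient $12$. They do not cancel in the ridgeless error:

$$e_1^\pm=\frac{\mathbb E^\pm\big[(10+\xi_1)(4-\xi_1-\xi_2-\sigma)\big]}{243}=\frac{500\mp3}{5832}.$$

## 5 Discussion: Limitations and Comparison

Three questions remain open. Theorem 3 leaves a factor $\log^2(1/z)$ for small ridge. Theorem 2 gives a nonzero gap without estimating its size. Exact isospectrality is proved for priors, while for two fixed problems we have only the approximate statement of Proposition 2.

Exact agreement holds at each sample size separately, and this cannot be strengthened to the joint law across nested samples. For $z>0$, the squared leave-one-out residual equals

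$$(L_{n+1}-L_n)\,\frac{\det(K_{n+1}+zI)}{\det(K_n+zI)},$$

so that joint law determines $e_n$.

Our examples are block-sparse worst cases. They are compatible with the success of spectral estimators on image data. They also do not contradict the perturbation bound of Liu et al. (2026), which involves an optimal kernel matrix that is not part of the spectral data. They show that turning such a bound into an accurate formula in $d_i$ and $|u_i^\top y|$ requires further assumptions.

## 6 Conclusion

Eigenvalues and alignments do not determine the generalization error of KRR, even when their law is known at every sample size. Without a ridge, the same spectral data are compatible with almost perfect learning and with almost none. With a ridge, the ambiguity is bounded, and reconstruction errors already give nearly the best distribution-free guarantee.

## References

- D. W. K. Andrews. Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics*, 1991.
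- D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995, 2023.
- B. Bordelon, A. Canatar and C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.
- T. S. Cheng, A. Lucchi, A. Kratsios and D. Belius. A comprehensive analysis on the learning curve in kernel ridge regression. arXiv:2410.17796, 2024.
- N. Cristianini, J. Shawe-Taylor, A. Elisseeff and J. Kandola. On kernel-target alignment. *NIPS*, 2001.
- J. A. Cuesta-Albertos, R. Fraiman and T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.*, 2007.
- W. Feller. On a general class of "contagious" distributions. *Ann. Math. Statist.*, 1943.
- G. H. Golub, M. Heath and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 1979.
- T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
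- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. *NeurIPS*, 2020.
- Y. Liu, E. Fokoue, R. Lange and D. Krutz. On kernel eigen-alignments of KRR: reconstruction and generalization. arXiv:2605.15240, 2026.
- K. Luo, Y. Li and P. Sur. ROTI-GCV: generalized cross-validation for right-rotationally invariant data. Preprint, 2024.
- T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. Preprint, 2024.
- P. Patil, Y. Wei, A. Rinaldo and R. J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*, 2021.
- J. B. Simon, M. Dickens, D. Karkada and M. R. DeWeese. The eigenlearning framework. *TMLR*, 2023.
- P. Sollich and A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 2002.
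- U. M. Tomasini, A. Sclocchi and M. Wyart. Failure and success of the spectral bias prediction for kernel ridge regression: the case of low-dimensional data. arXiv:2202.03348, 2022.
- A. Wei, W. Hu and J. Steinhardt. More than a toy: random matrix models predict how real-world neural representations generalize. *ICML*, 2022.
- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoret. Comput. Sci.*, 2013.
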